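# Exact Sampling of Arrival Orders from a Typical Preferential Attachment Snapshot in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One snapshot of a preferential attachment graph determines a posterior distribution on the arrival order of its $n$ nodes. Sreedharan, Magner, Grama and Szpankowski reduce optimal inference of this order to pairwise posterior probabilities, which they estimate by a random walk of adjacent transpositions. We determine, up to logarithmic factors, how far the cost of sampling this posterior can be lowered.

Fix the number $m$ of edges per node, and let degrees be updated after every edge. With high probability over the graph, a run of their walk needs $\Omega(n^3/\log n)$ steps to estimate these probabilities, and a run of any walk by adjacent transpositions needs $\Omega(n^2)$. In contrast, with high probability over the graph, an *exact* posterior sample can be drawn in expected time $O(n\log^{4+\eta}n)$, for any fixed $\eta>0$. For $m\ge2$, the best previous bounds known to us are $O(n^2\log n)$ for approximate sampling and $O(n^3\log n)$ for exact sampling. As a consequence, the optimal precision at any fixed positive density is attained, within any fixed additive error, in the same near-linear time.

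## Introduction

The history of a growing network can rarely be read off from its final state, because many histories explain the same snapshot. Statements about the past are therefore probabilistic, and their usefulness depends on how quickly the probabilities can be computed.

Sreedharan et al. [1] make this precise for preferential attachment graphs. They recover the edge directions and identify the posterior with the uniform distribution on linear extensions of the resulting directed acyclic graph (DAG). Their optimal estimator solves an integer program whose coefficients are posterior probabilities. Since the available guarantees for computing these coefficients are polynomials of high degree, they propose a random walk without a convergence bound, and they use heuristics for estimation. We ask how much of this computational difficulty is real.

**Our contributions.** We treat the version of the model in which degrees are updated after every edge. For fixed $m$, with high probability over the graph, we prove a nearly cubic lower bound for the walk of [1] and a near-linear bound for an exact sampler. The sampler uses fair bits and finite-precision arithmetic. Writing down an order takes $\Omega(n)$ operations, so its cost is optimal up to logarithmic factors. We then turn a constant number of samples into an estimator within any fixed additive error of the optimum, at any fixed positive density.

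The main new tool is a criterion valid for every DAG. It bounds the convergence time of a Gibbs sampler, from the worst starting point, using only component sizes in an *equilibrium* sample.

**Prior works.** For general partial orders, the Karzanov–Khachiyan chain [2] and a variant mix in $O(n^3\log n)$ steps [3, 4]. Huber [5] samples exactly in the same expected time. Wang [6] recently obtained approximate samples in $O(n^2\log n)$ operations. Histories of trees, the case $m=1$, can be sampled directly [7, 8]. For networks with cycles, sequential Monte Carlo [9] and belief propagation [10] have been used without comparable guarantees.

The sampler we analyze is essentially not new. It is coupling from the past [11] for the Gibbs sampler on the order polytope, as used by Caracciolo, Rinaldi and Sportiello [12]. Huber [13] proved a near-linear bound for this approach on orders of height two and bounded degree. Preferential attachment DAGs have unbounded height and degree.

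Our analysis borrows three ideas. Lemma 3.2 is a form of the censoring and comparison inequalities of Peres and Winkler [14] and Fill and Kahn [15]; censoring was applied to the Gibbs sampler of a total order in [16]. Bounding a monotone chain by a slowly flattening barrier resembles [17]. Studying a posterior sample through the true configuration is the familiar planting argument [18].

## Results

In the model $\mathcal{PA}(n,m)$, vertex 1 starts with $m$ loops. Each later vertex makes $m$ successive connections to older vertices, chosen with probability proportional to their current degrees. This is the version for which Lemma 3.1 of the supplement to [1] is proved.

We observe $H=\pi(G)$, where $G\sim\mathcal{PA}(n,m)$ and $\pi$ is a uniform relabeling. Let $p_{u,v}$ be the posterior probability that $u$ arrived before $v$. A partial order $\sigma$ with $K(\sigma)$ comparable pairs has density $K(\sigma)/\binom n2$ and conditional precision
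$$J(\sigma)=\frac1{K(\sigma)}\sum_{u<_\sigma v}p_{u,v}.$$
Let $J^*_\varepsilon(H)$ be the maximum of $J$ over partial orders of density at least $\varepsilon$. The optimal curve of [1] is $\theta_*(\varepsilon)=\mathbb E J^*_\varepsilon(H)$.

Running times count operations on words of $\Theta(\log n)$ bits. All proofs are in the Supplementary Material (SM).

**Limits of adjacent transpositions.** The method of [1] estimates $p_{u,v}$ by a weighted average along one run of a simple random walk on linear extensions. Fix $m$. With high probability over the graph, and from any start, the average error over pairs stays bounded away from zero for $\Omega(n^3/\log n)$ steps, with probability tending to one. For any other rule of choosing adjacent transpositions, it stays so for $\Omega(n^2)$ steps (SM Theorem 2.1).

**A near-linear exact sampler.** The algorithm in Methods returns an exact posterior sample on every input. Our main result (SM Theorems 4.1 and 5.1) is that for fixed $\eta,A>0$ and all $1\le m\le n$, with probability at least $1-n^{-A}$ over $H$, its expected running time is
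$$O\big(m^3\,n\log^{4+\eta}n\big).$$
By Hoeffding's inequality, $\lceil 2\zeta^{-2}\log n\rceil$ samples determine all the $p_{u,v}$ to additive error $\zeta$, with probability at least $1-n^{-2}$. Each estimate is read from the stored samples when needed.

**Attaining the optimal curve.** Fix $\varepsilon\in(0,1]$ and $\zeta>0$. From a constant number of samples and $O(n)$ further operations, we construct a partial order of density at least $\varepsilon$ whose expected precision, given $H$, is at least $J^*_\varepsilon(H)-\zeta$ (SM Theorem 5.2). Its overall precision is thus at least $\theta_*(\varepsilon)-\zeta$.

**Other networks.** The expected time $O(n\log^{4+\eta}n)$ also holds for every DAG of bounded degree and bounded height. It holds with high probability for rankings observed through random comparisons of fixed average degree (SM Proposition 4.2).

## Discussion

On typical preferential attachment graphs with fixed $m$, exact posterior sampling costs little more than reading the input. The nearly cubic cost of the walk in [1] comes from its choice of moves.

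Three limitations remain. We estimate $p_{u,v}$ to additive error, whereas the slower counting schemes quoted in [1] give relative error. The constant in Theorem 5.2 grows very rapidly with $1/(\varepsilon\zeta)$, so that estimator is of theoretical interest only. Finally, if the $m$ connections of a vertex are drawn independently, our time bound for uniform linear extensions still holds for fixed $m$ (Remark 4.1), but multiple edges can then make the posterior nonuniform.

## Methods

**The Gibbs sampler.** Let $D$ be a DAG on a set $V$ of $n$ vertices, where $v\to u$ means that $u$ is older than $v$. Its order polytope is
$$\mathcal O=\{x\in[0,1]^V:\ x_u\le x_v\text{ whenever }v\to u\}.$$
For $x\in\mathcal O$, put
$$a_v(x)=\max(\{0\}\cup\{x_u:v\to u\}),\qquad b_v(x)=\min(\{1\}\cup\{x_w:w\to v\}).$$
An *update* at $v$ replaces $x_v$ by $(1-U)a_v(x)+Ub_v(x)$, where $U$ is a fresh uniform variable on $[0,1]$. A *sweep* updates every vertex once, in an arbitrary fixed scan order.

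**The exact sampler.** Attach independent uniform variables to the updates of sweeps numbered $-1,-2,\dots$. Their binary digits are generated when first needed and reused afterwards. For $i=1,2,\dots$, perform the following stage.

1. Set $T=2^i$ and $B=5i+\lceil3\log_2n\rceil+2$.
2. Run sweeps $-T,\dots,-1$ from the all-ones state. Round each uniform variable and each new coordinate up to a multiple of $2^{-B}$. Call the result $\hat x^+$.
3. Do the same from the all-zeros state, rounding down, to obtain $\hat x^-$.
4. If the intervals $[\hat x^-_v,\hat x^+_v]$ are pairwise disjoint, output their left-to-right order and stop.

# Supplementary Material

## 1 Model and Definitions

We first recall the description of the posterior from [1]. The root is recognized by its loops. Any other vertex of degree $m$ has only older neighbors. Removing such vertices repeatedly orients all non-loop edges in time $O(mn)$ and gives a DAG $D(H)$. The feasible arrival orders are exactly its linear extensions.

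These orders are equally likely. Indeed, the probability of a feasible labeled graph is
$$\prod_v\frac{(\deg v-1)!}{(d^0_v-1)!}\ \prod_{v\ne\mathrm{root}}\frac{m!}{\prod_u e_{v,u}!}\ \prod_{t=2}^n\prod_{j=0}^{m-1}\frac1{2m(t-1)+j}.$$
Here $e_{v,u}$ counts the edges $v\to u$, and $d_v^0$ equals $2m$ at the root and $m$ elsewhere. No factor depends on the linear extension.

For any DAG, let $\mu$ be the uniform distribution on $\mathcal O$. This polytope is a union of congruent simplices, one for each linear extension [19]. We obtain the following fact.

**Fact 1.1.** A sample from $\mu$ is obtained by assigning the sorted values $Z_1<\dots<Z_n$ of $n$ independent uniform variables along an independent uniform linear extension. In particular, if the $t$-th vertex to arrive in $G$ receives $Z_t$, then, given $H$, the resulting vector has the law $\mu$ of $D(H)$.

We also use the standard copying construction of $G$ (see [20]). Each connection has a *tail slot* at the vertex that made it and a *head slot* at its target. The initial loops are made by vertex 1. For $0\le j<m$, connection $j+1$ of vertex $t$ chooses uniformly among the $2m(t-1)$ slots of connections made by older vertices and the $j$ head slots of its own earlier connections. It attaches to the vertex at the chosen slot. All these choices are independent.

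## 2 Infeasibility of Fast Estimation by Adjacent Transpositions

Let $\lambda_0,\dots,\lambda_T$ be linear extensions, each differing from the previous one by at most one adjacent transposition. A *trajectory estimate* has the form
$$\hat p_{u,v}=\sum_t w_t\,\mathbf 1\{\lambda_t(u)<\lambda_t(v)\},$$
where the weights $w_t\geq 0$ sum to one and may depend on the trajectory. The estimate of [1] has this form.

**Theorem 2.1.** For each fixed $m$ there is $c>0$ such that, with probability $1-o(1)$ over $H$, the following holds for every start $\lambda_0$. Every trajectory estimate satisfies
$$\sum_{\{u,v\}}|\hat p_{u,v}-p_{u,v}|\ge cn^2$$

(a) for every trajectory with $T\le cn^2$;

(b) with probability $1-o(1)$, if $T\le c^2n^3/(4\log n)$ and the trajectory is the simple random walk of [1] or the Karzanov–Khachiyan chain.

*Proof.* Let $M$ be the set of non-root vertices with no younger neighbor. A vertex $v\ge2$ of $G$ lies in $M$ exactly when none of its tail slots is ever chosen. If $v\ge n-n/(2m)$, a union bound shows that this fails with probability at most $(n-v)m/(2v)\le1/2$. So $\mathbb E|M|\ge n/(4m)$. Changing one choice changes $|M|$ by at most one, so its variance is $O(n)$ by the Efron–Stein inequality. Hence $|M|\ge\alpha n$ with probability $1-o(1)$, where $\alpha=1/(5m)$.

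Fix such a graph and let $X\sim\mu$. Given the coordinates outside $M$, those in $M$ are independent and uniform on the intervals $[a_v,1]$. Let $N$ count the $v\in M$ with $a_v\le1-\alpha/2$. On average $\alpha n/2$ coordinates exceed $1-\alpha/2$, so $\mathbb EN\ge\alpha n/2$. For two vertices counted by $N$, each order has conditional probability at least $\alpha^2/8$. For large $n$, therefore,
$$\sum_{\{u,v\}}\min(p_{u,v},p_{v,u})\ge\frac{\alpha^2}8\,\mathbb E\binom N2\ge2cn^2,\qquad c=\frac{\alpha^4}{200}.$$

Suppose every $\lambda_t$ inverts at most $cn^2$ pairs of $\lambda_0$. Summing over pairs with $\lambda_0(u)<\lambda_0(v)$ gives $\sum\hat p_{v,u}\le cn^2$, whereas $\sum p_{v,u}\ge2cn^2$. The claimed inequality follows. This proves (a).

For (b), we use the Carne–Varopoulos bound [21]. A reversible chain with stationary law $\nu$ satisfies
$$P^t(x,y)\le2\sqrt{\nu(y)/\nu(x)}\;e^{-\mathrm{dist}(x,y)^2/(2t)},$$
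where distance is measured in its transition graph. For both chains, $\nu(y)/\nu(x)\le n$. The probability of ever inverting more than $cn^2$ pairs is thus at most $2\sqrt n\,T\,n!\,e^{-2n\log n}=o(1)$. ∎

## 3 Convergence of the Gibbs Sampler

In this section $D$ is any DAG on $n$ vertices, and $\|\cdot\|$ is the maximum norm.

### 3.1 The coupling time

For fixed $U$, an update preserves the coordinatewise order and is 1-Lipschitz. Let $X_t^+$ and $X_t^-$ be the states after $t$ sweeps from the all-ones and all-zeros states, using the same uniform variables. Every other trajectory driven by these variables lies between them. Define
$$d(t)=\mathbb E\|X_t^+-X_t^-\|,\qquad \tau(D)=1+\min\{t:\ d(t)\le(4n)^{-4}\}.$$
The function $d$ is nonincreasing, and
$$d(t)\le\sum_v\big(\mathbb EX^+_{t,v}-\mathbb EX^-_{t,v}\big).\tag{1}$$

**Lemma 3.1.** The time $\tau(D)$ is finite. For integers $j\ge1$ and $t\ge j\tau(D)$, we have $d(t)\le n2^{-j}$.

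*Proof.* If all uniform variables in $n$ consecutive sweeps equal zero, these sweeps send every state to zero. If they are all at most $\delta$, the sweeps therefore send every state into $[0,n^2\delta]^V$. For each $\delta>0$ this eventually happens almost surely. Hence $d(t)\to0$.

Now run a stationary chain and an arbitrary chain with common uniform variables for $\tau(D)-1$ sweeps. Their distance $\Delta$ has mean at most $(4n)^{-4}$. In one further sweep, couple each update maximally. Until a coupling fails, the endpoints of the two resampling intervals differ by at most $\Delta$. The next coupling then fails with probability at most $2\Delta/|I|$, where $I$ is the interval of the stationary chain.

The length $|I|$ is at least the smallest of the $n+1$ spacings of $n$ uniform points. So $\Pr[|I|<\ell]\le2n^2\ell$. With $\ell=1/(16n^3)$, the probability of any failure is at most
$$2n^3\ell+2n\,\mathbb E\Delta/\ell\le1/4.$$
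Without a failure the chains agree. Thus the laws from any two starts are within total variation distance $1/2$ after $\tau(D)$ sweeps. By submultiplicativity they are within $2^{-j}$ after $j\tau(D)$ sweeps. Apply (1). ∎

Let $\tau_k$ be the maximum of $\tau$ over all DAGs with at most $k$ vertices and all scan orders. Parallel edges play no role, so $\tau_k$ is finite.

### 3.2 Confining the updates

Let $\mathcal C$ be a partition of $[0,1]$ into finitely many intervals of positive length, called cells. A *confined update* at $v$ resamples $x_v$ uniformly in the intersection of $[a_v,b_v]$ with the cell containing $x_v$. Write $P_v$ and $Q_v$ for the ordinary and confined update operators. Write $S$ and $\widetilde S$ for the corresponding sweep operators. Inner products are taken in $L^2(\mu)$.

**Lemma 3.2.** If $F$ and $\varphi$ are bounded, measurable and increasing on $\mathcal O$, then $\langle F,S^t\varphi\rangle\le\langle F,\widetilde S^t\varphi\rangle$.

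*Proof.* For both updates, the endpoints of the resampling interval are increasing functions of $x$. So $P_v$ and $Q_v$ preserve increasing functions. Both are conditional expectations, hence self-adjoint, and $P_vQ_v=P_v$.

Two increasing functions of one real variable are nonnegatively correlated. Applying this on each line in direction $v$ gives
$$\langle F,Q_v\varphi\rangle=\langle Q_vF,Q_v\varphi\rangle\ge\langle P_vF,P_v\varphi\rangle=\langle F,P_v\varphi\rangle.$$
Now replace the factors $P_v$ of $S^t$ by $Q_v$ one at a time. At each replacement, move the preceding factors onto $F$ by self-adjointness. Both arguments remain increasing, so the inner product cannot decrease. ∎

### 3.3 Distorted equilibria

A *distortion* is an increasing piecewise linear bijection $g$ of $[0,1]$. Applied to every coordinate, it maps $\mathcal O$ onto itself. Let $\Phi$ be the class of increasing 1-Lipschitz functions on $\mathcal O$. The operator $S$ preserves $\Phi$.

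Given $x\in\mathcal O$ and $\mathcal C$, delete the edges whose endpoints have values in different cells. We call the connected components of the remaining undirected graph *clusters*.

The next lemma is the key step. When clusters are small, a few sweeps straighten a distortion inside every cell.

**Lemma 3.3.** Let $X\sim\mu$, and suppose that $X$ has a cluster of more than $k$ vertices with probability at most $\beta$. Let $g$ be a concave distortion. Let $\bar g$ be affine on each cell and agree with $g$ at the endpoints of cells. For $\varphi\in\Phi$ and $t=j\tau_k$,
$$\mathbb E\,S^t\varphi(g(X))\le\mathbb E\,\varphi(\bar g(X))+\beta+n2^{-j}.$$
If $g$ is convex instead, the left side is at least $\mathbb E\,\varphi(\bar g(X))-\beta-n2^{-j}$.

*Proof.* The law of $g(X)$ has density
$$F(x)=\prod_v(g^{-1})'(x_v)$$
with respect to $\mu$. For concave $g$ this is bounded and increasing. Confine the updates to the image partition $g(\mathcal C)$. Lemma 3.2 gives
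$$\mathbb E\,S^t\varphi(g(X))\le\mathbb E\,\widetilde S^t\varphi(g(X)).\tag{2}$$
For convex $g$, apply the lemma to $-F$ to obtain the reverse inequality.

The density of $\bar g(X)$ depends only on which cell of $g(\mathcal C)$ contains each coordinate. It is therefore fixed by every $Q_v$, and
$$\mathbb E\,\widetilde S^t\varphi(\bar g(X))=\mathbb E\,\varphi(\bar g(X)).\tag{3}$$

Condition on $X$, and run confined chains from $g(X)$ and $\bar g(X)$ with common uniform variables. Almost surely, each vertex lies in the same cell in both chains and never leaves it. An edge between different cells has no effect on a confined update. So on each cluster $C$ of $X$, both chains perform ordinary sweeps for the induced DAG on $C$, rescaled to an interval of length at most one.

If all clusters have at most $k$ vertices, Lemma 3.1 bounds the expected final distance by $\sum_C|C|2^{-j}=n2^{-j}$. Otherwise the distance is at most one. Since $\varphi$ is 1-Lipschitz, (2) and (3) complete the proof. ∎

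The clusters in this lemma are those of the equilibrium sample $X$, however far $g(X)$ is from equilibrium.

### 3.4 A criterion for rapid convergence

A *ladder* is a sequence $0=z_0<z_1<\dots<z_L=1$ with $L\ge2$. Its *windows* are the intervals $[z_{i-1},z_{i+1}]$ for $0<i<L$. Its *rate* is
$$\kappa=\min_{0<i<L}\frac{(\sqrt{z_i}-\sqrt{z_{i-1}})(\sqrt{z_{i+1}}-\sqrt{z_i})}{\sqrt{z_i}\,(\sqrt{z_{i-1}}+\sqrt{z_{i+1}})}.$$
A direct calculation shows that the chord of the square root function over the $i$-th window has height at most $(1-\kappa)\sqrt{z_i}$ at $z_i$.

Let $\beta_k$ be the $\mu$-probability that, for some window, the vertices with values in that window induce a subgraph with a component of more than $k$ vertices.

**Theorem 3.4.** Put $\xi=(5n)^{-5}$ and $R=\lceil\kappa^{-1}\log(1/(\xi\sqrt{z_1}))\rceil$. If $\beta_k\le\xi/(2R)$, then, for every scan order,
$$\tau(D)\le1+2R\,\tau_k\,\lceil\log_2(2Rn/\xi)\rceil.$$

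*Proof.* Consider two partitions of $[0,1]$, one cut at the ladder points of even index and the other at those of odd index. Every cell lies in a window, so Lemma 3.3 applies to both with $\beta=\beta_k$.

Start from any concave distortion $g_0$. Define $g_{r+1}=\bar g_r$, using the two partitions alternately. Every $g_r$ is a concave distortion. Put
$$M_r=\max_{0<i<L}|g_r(z_i)-z_i|/\sqrt{z_i},$$
so that $M_0\le z_1^{-1/2}$. One round keeps the values of $g_r-\mathrm{id}$ at indices of one parity and replaces the others by chord values. By the property of $\kappa$, we have $M_{r+2}\le(1-\kappa)M_r$. Since $g_{2R}$ is affine between ladder points,
$$\sup_z|g_{2R}(z)-z|\le z_1^{-1/2}e^{-\kappa R}\le\xi.$$

Let $j=\lceil\log_2(2Rn/\xi)\rceil$, $t=j\tau_k$ and $\varphi(x)=x_v$. For $r=0,\dots,2R-1$, apply Lemma 3.3 to $g_r$ and to the function $S^{(2R-r-1)t}\varphi\in\Phi$. Chaining the inequalities gives
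$$\mathbb E\,S^{2Rt}\varphi(g_0(X))\le\mathbb E\,g_{2R}(X_v)+2R(\beta_k+n2^{-j})\le\mathbb EX_v+3\xi.$$
Now let $g_0$ tend to 1 pointwise on $(0,1]$. As $S^{2Rt}\varphi$ is continuous, we obtain $\mathbb EX^+_{2Rt,v}\le\mathbb EX_v+3\xi$.

Convex distortions tending to 0 on $[0,1)$ give $\mathbb EX^-_{2Rt,v}\ge\mathbb EX_v-3\xi$ in the same way. By (1), $d(2Rt)\le6n\xi\le(4n)^{-4}$. ∎

The criterion also supplies the bound on $\tau_k$ that it needs.

**Corollary 3.5.** For every $\eta>0$ there is $C_\eta$ such that $\tau_n\le C_\eta n^{2+\eta}$ for all $n$.

*Proof.* The *quadratic ladder* $z_i=(i/L)^2$ has rate $\kappa\ge1/(2L^2)$ and windows of length at most $4/L$. Take $L=\lceil n^{1+\eta/3}\rceil$, so that $R=O_\eta(L^2\log n)$. By Fact 1.1, every DAG satisfies
$$\beta_k\le L\binom nk(4/L)^k\le L\,(4n^{-\eta/3})^k.$$
The quantities $L$, $R$ and $1/\xi$ are polynomially bounded in $n$. So a constant $k=k(\eta)$ meets the hypothesis of Theorem 3.4 for large $n$. Then $\tau(D)=O_\eta(L^2\log^2n)$, because $\tau_k$ is finite. Smaller $n$ are absorbed into $C_\eta$. ∎

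## 4 Convergence for the Preferential Attachment Model

**Theorem 4.1.** For all $\eta,A>0$ there is $C$ with the following property. For $n\ge2$ and $1\le m\le n$, with probability at least $1-n^{-A}$, every scan order satisfies
$$\tau(D(H))\le Cm^2\log^{4+\eta}n.$$

*Proof.* Put $q=1+1/(300m)$. Use the ladder $z_0=0$ and $z_i=q^{2(i-L)}$ for $1\le i\le L$, where $L$ is least such that $z_2\le1/n$. Then $z_1\ge1/(2n)$ and $\kappa\ge(q-1)^2/(1+q^2)$. Hence
$$L=O(m\log n),\qquad R=O(m^2\log n).$$
We claim that for $k\ge8$,
$$\mathbb E\beta_k\le L(n+1)e^{-k}.\tag{4}$$
By Fact 1.1, we may compute this expectation by giving vertex $t$ of $G$ the value $Z_t$. The values are independent of $G$, and each window contains a set of consecutive vertices.

*Components among consecutive vertices.* Use the copying construction to define an auxiliary graph $G^*$. Whenever a connection of $w$ chooses a slot of a connection made by $u$, join $w$ to $u$. Following copied head slots back to a tail slot, or to an initial loop, shows that the ends of any edge $w\to u$ of $G$ are joined in $G^*$ through vertices of $[u,w]$. So on any interval of vertices, each induced component of $G$ lies in an induced component of $G^*$.

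Consider the $N$ vertices $s,\dots,s+N-1$. For $u<w$ among them, a given connection of $w$ joins it to $u$ in $G^*$ with probability at most $1/(w-1)\le1/s$. Distinct edges require distinct connections, and these are independent. A given tree on $k$ of the vertices is therefore present with probability at most $(m/s)^{k-1}$. If $N\le s/(8m)$, the probability of a component with at least $k$ vertices is at most
$$\binom Nk k^{k-2}\Big(\frac ms\Big)^{k-1}\le n\Big(\frac{emN}s\Big)^k\le ne^{-k}.\tag{5}$$

*The number of vertices in a window.* The first window lies in $[0,1/n]$. It contains $k$ or more values with probability at most $1/k!\le e^{-k}$.

For any other window $[a,b]$, let $M$ count the values in $[0,b]$ and $N$ those in $[a,b]$. Its first vertex is $s=M-N+1$. Given $M$, the variable $N$ is binomial with success probability $1-q^{-4}\le1/(75m)$. If $N\ge k$ and $N>s/(8m)$, then
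$$N\ge k_0:=\max\{k,\lceil M/(9m)\rceil\}.$$
Given $M$, this has probability at most
$$\Big(\frac{eM}{75mk_0}\Big)^{k_0}\le\Big(\frac{9e}{75}\Big)^{k_0}\le e^{-k}.$$
In all other cases, either $N<k$ or (5) applies. Summing over windows proves (4).

*Conclusion.* Take $k=\lceil C_A\log n\rceil$ with $C_A$ large. By (4) and Markov's inequality, $\beta_k\le\xi/(2R)$ with probability at least $1-n^{-A}$. Theorem 3.4 and Corollary 3.5 then give
$$\tau(D(H))=O\big(m^2\log n\cdot\log^{2+\eta}n\cdot\log n\big).\qquad∎$$

**Remark 4.1.** Suppose instead that degrees are frozen while a vertex makes its $m$ connections. This multiplies the probability of any sequence of targets by at most
$$\prod_{t=2}^n\prod_{j=0}^{m-1}\Big(1+\frac j{2m(t-1)}\Big)\le(en)^{(m-1)/4}.$$
Since $A$ is arbitrary, Theorem 4.1 also holds in that model for fixed $m$, with $C$ depending on $m$.

**Proposition 4.2.** Fix $\eta>0$. Then $\tau(D)=O(\log^{4+\eta}n)$ in each of the following cases, with a constant that also depends on $\Delta$ or $c$:

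(a) every vertex is comparable with at most $\Delta$ vertices, itself included, for a fixed $\Delta$ (as happens when degree and height are bounded);

(b) with probability $1-o(1)$, when $D$ is the random graph $G(n,c/n)$, for fixed $c\ge1$, oriented by an independent uniform ranking.

*Proof.* In both cases we use a quadratic ladder of constant length and $k=\lceil C\log n\rceil$, with $C$ large.

(a) Fix $v$ and condition on the coordinates of all vertices incomparable with $v$. The other coordinates are uniform on a convex body of dimension at most $\Delta$. On this body $x_v$ takes every value in $[0,1]$: set the coordinates below $v$ in the order to 0 and those above it to 1. The body contains the two cones joining any section $\{x_v=y\}$ to points with $x_v=0$ and $x_v=1$. Comparing volumes shows that the conditional density of $x_v$ is at most $\Delta$.

By successive conditioning, an antichain of size $r$ lies in a given window with probability at most $(4\Delta/L)^r$. There are at most $n(e\Delta)^k$ connected sets of size $k$, and each contains an antichain of size at least $k/\Delta$. With $L=\lceil4\Delta(e^2\Delta)^\Delta\rceil$ we get $\beta_k\le Lne^{-k}$.

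(b) Generate the ranking from independent uniform values. Given $D$, these values have law $\mu$. With $L=\lceil4e^2c\rceil$, counting trees gives
$$\mathbb E\beta_k\le L\binom nkk^{k-2}(4/L)^k(c/n)^{k-1}\le Lne^{-k}.$$
In both cases, conclude as in Theorem 4.1. ∎

## 5 Algorithms and Estimators

### 5.1 Exact sampling

**Theorem 5.1.** On every DAG with $n\ge2$ vertices and edge set $E$, the algorithm in Methods returns an exactly uniform linear extension. Its expected running time is $O((n+|E|)\,\tau(D))$.

*Proof.* Let $Y^+(T)$ and $Y^-(T)$ be the results of steps 2 and 3 without rounding. As $T$ grows, $Y^+(T)$ decreases and $Y^-(T)$ increases. Their expected distance is $d(T)\to0$, so they have a common limit $Y$. A stationary chain started at time $-T$ ends between them. Hence $Y\sim\mu$.

Rounded updates remain in $\mathcal O$, because $a_v$ and $b_v$ are themselves multiples of $2^{-B}$. Updates are increasing in the state and in $U$, so $\hat x^-\le Y\le\hat x^+$ at every stage. Whenever the algorithm stops, it thus outputs the order of $Y$. This order is uniform by Fact 1.1. It remains to bound the time.

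Each update adds at most $2^{1-B}$ to the rounding error of each chain. At stage $i$, therefore,
$$w:=\mathbb E\|\hat x^+-\hat x^-\|\le d(T)+4nT2^{-B}\le d(T)+n^{-2}16^{-i}.$$
The stage succeeds if this distance is at most $\delta$ and all coordinates of $Y$ are more than $2\delta$ apart. It fails with probability at most $w/\delta+2n^2\delta$, which equals $3n\sqrt w$ for $\delta=\sqrt w/n$.

Write $\tau=\tau(D)$. For $T\ge j\tau$ with $j\ge1$, the definition of $\tau$ and Lemma 3.1 give
$$d(T)\le(n^{-4})^{3/5}(n2^{-j})^{2/5}=n^{-2}2^{-2j/5}.$$
Let $i_0=\lceil\log_2\tau\rceil$, which is $O(\log n)$ by Corollary 3.5. For $h\geq0$, stage $i_0+h$ fails with probability at most $3\cdot2^{-2^h/5}+3\cdot4^{-h}$.

With radix sorting in step 4, stage $i$ costs $O((n+|E|)2^i(1+i/\log n)^2)$. The stages up to $i_0$ cost $O((n+|E|)\tau)$ in total. Stage $i_0+h+1$ costs $O((n+|E|)\tau2^h(1+h)^2)$ and runs only if the previous stage fails. The expected costs sum to $O((n+|E|)\tau)$. ∎

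Since $D(H)$ has fewer than $mn$ edges, Theorems 4.1 and 5.1 give the main result.

### 5.2 A nearly optimal estimator

**Theorem 5.2.** Fix $\varepsilon\in(0,1]$ and $\zeta>0$. There is an algorithm that uses $O_{\varepsilon,\zeta}(1)$ independent posterior samples and $O_{\varepsilon,\zeta}(n)$ further operations, with the following guarantee for every $H$. Its output $\sigma$ is a partial order of density at least $\varepsilon$, stored so that any pair can be compared in constant time, and
$$\mathbb E[J(\sigma)\mid H]\ge J^*_\varepsilon(H)-\zeta.$$

*Proof.* Let $s$ be a large integer and $N=s^{s^2+1}$. If $n<N$, solve the problem by enumeration. Otherwise proceed as follows.

*Approximating the coefficients.* Draw $s^2$ samples, and let $\hat p$ be the empirical pair frequencies. Then $\mathbb E\|\hat p-p\|_1\le n^2/(2s)$, where the norm sums over ordered pairs.

Cut each sampled order into $s$ consecutive blocks of nearly equal size. The *type* of a vertex is its list of $s^2$ block numbers. Sort the vertices by type, and cut this list into $N$ nearly equal *groups*, each of size at most $2n/N$. Fewer than $s^{s^2}$ groups contain more than one type. These mixed groups hold at most $2n/s$ vertices.

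Fix an anchor in each group. Let $\tilde p_{u,v}$ be the value of $\hat p$ at the anchors of the groups of $u$ and $v$, or zero if the groups coincide. Outside mixed groups, a sample orders $u,v$ as it orders their anchors, unless $u$ and $v$ share a block in that sample. Hence $\|\tilde p-\hat p\|_1\le5n^2/s$, and
$$\mathbb E\|\tilde p-p\|_1\le6n^2/s.\tag{6}$$

*The estimator.* For a partial order $\omega$ on the groups, let $\sigma_\omega$ compare different groups according to $\omega$ and order each group internally as in the sorted list. Put $W(\sigma)=\sum_{u<_\sigma v}\tilde p_{u,v}$. Output the $\sigma_\omega$ that maximizes $W/K$ subject to density at least $\varepsilon$. Total orders $\omega$ are feasible, and the search has constant size.

*Comparison with the optimum.* Let $\sigma^*$ attain $J_\varepsilon^*(H)$. Choose an independent uniform representative from each group, and let $\omega$ be the order that $\sigma^*$ induces on the representatives. The means of $K(\sigma_\omega)$ and $W(\sigma_\omega)$ are within $n^2/N$ of $K(\sigma^*)$ and $W(\sigma^*)$. Changing one representative changes either quantity by at most $2n^2/N$. By Efron–Stein, both variances are at most $2n^4/N$. Since $N\geq s^2$, some $\omega$ matches both $K(\sigma^*)$ and $W(\sigma^*)$ within $O(n^2/s)$.

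If its density is too small, add relations to $\omega$ one at a time until it is feasible. This is possible without breaking transitivity: among incomparable pairs $(x,y)$, add $x<y$ for a pair minimizing the number of elements below $x$ plus the number above $y$. Each step adds at most $4n^2/N^2$ vertex pairs. So both errors remain $O(n^2/s)$.

The output therefore has $W/K$ at least $W(\sigma^*)/K(\sigma^*)-O(1/(\varepsilon s))$. On feasible orders, $W/K$ differs from $J$ by at most $\|\tilde p-p\|_1/(\varepsilon\binom n2)$. By (6), the expected loss is $O(1/(\varepsilon s))$, which is at most $\zeta$ for large $s$. ∎
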